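\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\lo}{\underline{x}}
\newcommand{\up}{\overline{x}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\step}[1]{\medskip\noindent{\bf\underline{Step #1.}}}

\begin{document}
\title[Extremal mild solutions without compactness]{Extremal mild solutions for mixed monotone impulsive Hilfer evolution equations without compactness or continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Impulsive Hilfer fractional evolution equations with mixed monotone data are studied in an ordered Banach space with a normal cone. Extremal coupled mild $L$-quasi solutions are shown to exist whenever the resolvent of the linear part maps order bounded chains to sets having a supremum. No compactness, no measure of non-compactness and no continuity of the nonlinearity or of the impulses is required, and the monotone iteration need not reach the solutions. The condition is necessary when the linear part vanishes, and the result is false for first order equations. It is also proved that all continuous mixed monotone problems have a genuine mild solution if and only if the order intervals of the space are compact. An example on the whole Euclidean space is included.
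\end{abstract}
\subjclass[2020]{26A33; 34G20; 34A37; 47D06; 47H07}
\keywords{Lower and upper solution; Impulsive system; Hilfer fractional derivative; Mixed monotone operator; Chain completeness}
\maketitle

\section{Literature Motivation}
The method of lower and upper solutions looks for the least and the greatest solution of a differential equation in an order interval. For the problem
\[
x'=g(t,x),\qquad x(0)=x_0
\]
in a Banach space, Du and Lakshmikantham \cite{DL} obtained them as limits of monotone sequences, under a bound on the measure of non-compactness of $g$. Guo and Lakshmikantham \cite{GL} treated operators that increase in one argument and decrease in another by means of coupled fixed points. Chen and Li \cite{CL} applied this idea to impulsive evolution equations, and Mu and Li \cite{ML} developed the monotone technique for impulsive equations of Caputo type. More recently, Arendt and Daners \cite{AD} constructed extremal solutions of first order equations governed by positive semigroups. In all this work on differential equations the monotone iterates converge in norm. This is secured by compactness, by regularity of the cone, or by a measure of non-compactness.

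For ordinary differential equations, order completeness of the space is known to be a substitute; see Volkmann \cite{V} for spaces of bounded functions and Lemmert \cite{Le} for ordered Banach spaces. Heikkil\"a and Lakshmikantham \cite{HL} used transfinite iteration to treat discontinuous nonlinearities. An unbounded linear part raises a difficulty for such arguments. A pointwise supremum of mild solutions need not be continuous in time, and the semigroup need not preserve suprema. Moreover, the usual spaces of continuous functions are not order complete.

Raghavan and Sukavanam \cite{RS} considered the system
\begin{equation}\label{P}
\left\{\begin{array}{l}
D^{\mu,\nu}_{0+}x(t)+Ax(t)=g(t,x(t),x(t)),\quad t\in J=[0,T],\ t\ne t_k,\\
\Delta I^{1-\lambda}_{t_k}x(t_k)=\phi_k(x(t_k),x(t_k)),\quad k=1,\dots,l,\\
I^{1-\lambda}_{0+}x(0)=x_0.
\end{array}\right.
\end{equation}
Here $D^{\mu,\nu}_{0+}$ is the Hilfer derivative of order $0<\mu<1$ and type $0\le\nu\le1$, $\lambda=\mu+\nu-\mu\nu$, $0=t_0<t_1<\dots<t_{l+1}=T$, and $-A$ generates a positive $C_0$-semigroup on an ordered Banach space $E$. Their main result \cite[Theorem 3.1]{RS} gives extremal coupled $L$-quasi solutions for continuous $g$ and $\phi_k$. It assumes monotonicity conditions $A(1)$ and $A(2)$, a bound $A(3)$ on the measure of non-compactness of $g$, and a convergence condition $A(4)$ on the iterates.

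The present paper improves this theorem. In Theorem \ref{T1}, the continuity assumptions and $A(4)$ are removed in every space. Condition $A(3)$ is removed as well when $A$ has an order theoretic property $(S)$, which does not involve $g$. Property $(S)$ includes the classical cases of a regular cone and of a compact semigroup. It also holds for every $A$ on a Dedekind complete Banach lattice, and for the Laplacian on $BUC(\mathbb R^d)$, where the iterates can fail to converge. The new point is that, for $\mu<1$, the solution operator averages the semigroup against a density. This permits an approximation, in the order sense, by operators that factor through the resolvent.

Two converse results are also proved. Theorem \ref{T2} shows that $(S)$ is necessary when $A=0$. Theorem \ref{T4} determines the spaces in which monotonicity and continuity yield a genuine solution, as opposed to a quasi solution. It shows that, already in $L^2(0,1)$, all hypotheses of \cite[Theorem 3.1]{RS} can hold while \eqref{P} has no mild solution.

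Section 2 contains the definitions and the key lemma, and Section 3 the main results. Section 4 comments on their scope, and Section 5 gives an example.

\section{Essential notions}
Throughout, $E$ is a real Banach space ordered by a closed cone $N$ which is normal: $0\le x\le y$ implies $\|x\|\le\tilde N\|y\|$, where $\tilde N\ge1$. Consequently
\begin{equation}\label{normal}
y\le x\le z\quad\Longrightarrow\quad\|x\|\le(\tilde N+1)(\|y\|+\|z\|).
\end{equation}
The cone is regular if order bounded monotone sequences converge. The Kuratowski measure of non-compactness is denoted by $\alpha$, and $c$ denotes a positive constant that may vary. The semigroup $Q(t)$ generated by $-A$ is positive, with $\|Q(t)\|\le Me^{\omega t}$. A number $\omega_0>\omega$ is fixed, and $R=(\omega_0I+A)^{-1}$. This operator is positive.

\begin{definition}
A chain is a nonempty totally ordered set. The space $E$ is chain complete if every order bounded chain has a supremum. The operator $A$ has property $(S)$ if $R\mathcal C$ has a supremum in $E$ for every order bounded chain $\mathcal C\subset E$.
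\end{definition}

Neither norm convergence to the supremum nor order continuity of $R$ is part of this definition.

\begin{lemma}\label{LS}
Property $(S)$ holds in each of the following cases.
\begin{enumerate}[\rm(i)]
\item $E$ is chain complete. This covers regular cones, Dedekind complete Banach lattices, and dual spaces with a weak$^*$ closed normal cone.
\item $R$ maps order intervals to relatively weakly compact sets. This covers compact semigroups and compact resolvents.
\item $E=BUC(\mathbb R^d)$, the space of bounded uniformly continuous functions, and $A=-\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
If an increasing net has a cluster point in a vector topology for which $N$ is closed, that point is its supremum. This gives (ii) and the assertion on dual spaces. For a regular cone, an order bounded increasing net is Cauchy, since otherwise it would contain a divergent increasing sequence. The rest of (i) is clear. In (iii), the estimate $\|\nabla Q(t)x\|_\infty\le ct^{-1/2}\|x\|_\infty$ shows that $R\mathcal C$ is bounded and uniformly Lipschitz. Its pointwise supremum therefore belongs to $E$.
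\end{proof}

Let $J_k=(t_k,t_{k+1}]$ and $\varrho(t)=(t-t_k)^{1-\lambda}$ for $t\in J_k$, $k=0,\dots,l$. Let $Y_k$ be the Banach space of functions $x:J_k\to E$ for which $\varrho x$ extends continuously to $\overline{J_k}$, with norm $\sup\varrho\|x\|$. The space $PC_{1-\lambda}$ consists of the functions on $(0,T]$ whose restriction to each $J_k$ lies in $Y_k$. Functions are ordered pointwise.

Fix constants $C,L\ge0$. Let $\xi_\mu$ be the Mainardi probability density on $[0,\infty)$. It is continuous, $\xi_\mu(0)>0$, and $\int_0^\infty\theta^n\xi_\mu(\theta)d\theta=n!/\Gamma(1+\mu n)$. Put
\begin{gather*}
\kappa(t,\sigma)=\mu\sigma t^{-1-\mu}\xi_\mu(\sigma t^{-\mu})e^{-C\sigma},\\
K(t)x=\int_0^\infty\kappa(t,\sigma)Q(\sigma)x\,d\sigma,\qquad S(t)x=I_{0+}^{\lambda-\mu}K(t)x .
\end{gather*}
These are the solution operators of \cite{GT} for $A+CI$, denoted by $K^*_\mu$ and $S^*_{\mu,\nu}$ in \cite{RS}. They are positive. The moment formula gives
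\begin{equation}\label{ML}
\int_0^\infty\kappa(t,\sigma)e^{\omega\sigma}d\sigma=t^{\mu-1}E_{\mu,\mu}\big((\omega-C)t^\mu\big),
\end{equation}
where $E_{\mu,\beta}$ is the Mittag-Leffler function. By dominated convergence, $t^{1-\mu}K(t)$ and $t^{1-\lambda}S(t)$ extend to strongly continuous, hence bounded, families on $[0,T]$. As in \cite{RS}, set $f(t,y,z)=g(t,y,z)+(C+L)y-Lz$ and
\begin{align*}
\G(y,z)(t)=S(t)x_0&+\sum_{0<t_i<t}S(t-t_i)\phi_i(y(t_i),z(t_i))\\
&+\int_0^tK(t-s)f(s,y(s),z(s))\,ds .
\end{align*}

\begin{definition}\label{D}
A pair $(y,z)$ of functions in $PC_{1-\lambda}$ is a coupled mild $L$-quasi solution of \eqref{P} if $y=\G(y,z)$ and $z=\G(z,y)$. If also $y=z$, then $y$ is a mild solution.

Functions $y_0\le z_0$ in $PC_{1-\lambda}$ are coupled mild lower and upper $L$-quasi solutions if $\varrho f(\cdot,y_0,z_0)$ and $\varrho f(\cdot,z_0,y_0)$ are bounded and strongly measurable, and
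\[
y_0\le\G(y_0,z_0),\qquad \G(z_0,y_0)\le z_0 .
\]
\end{definition}

The lower and upper solutions used in \cite{RS} are of this kind. The two inequalities are Step 2 of the proof of \cite[Theorem 3.1]{RS}. The boundedness follows from \eqref{normal}, because both values of $f$ lie between the functions $(D^{\mu,\nu}_{0+}+A+C)y_0$ and $(D^{\mu,\nu}_{0+}+A+C)z_0$, which are taken in $PC_{1-\lambda}$ there.

The following standard results will be used.

\begin{lemma}[Gronwall]\label{LG}
If $\psi\ge0$ is integrable on $J_k$ and $\psi(t)\le c\int_{t_k}^t(t-s)^{\mu-1}\psi(s)ds$ for all $t\in J_k$, then $\psi\equiv0$.
\end{lemma}

\begin{lemma}[\cite{He}]\label{LH}
If strongly measurable functions $h_p$, $p\in\mathbb N$, have a common integrable majorant, then $\alpha(\{\int h_p(s)ds\})\le2\int\alpha(\{h_p(s)\})ds$.
\end{lemma}

\begin{lemma}[\cite{Mo}]\label{LM}
Let $D$ be a closed convex subset of a Banach space, $x_*\in D$, and $H:D\to D$ continuous. If every countable $B\subset D$ with $\overline B=\overline{\rm conv}(\{x_*\}\cup HB)$ is relatively compact, then $H$ has a fixed point.
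\end{lemma}

The next lemma is the key to the main theorem. For fixed $k$, write
\[
Vh(t)=\int_{t_k}^tK(t-s)h(s)\,ds,\qquad t\in J_k .
\]

\begin{lemma}\label{key}
Let $h_*:J_k\to E$ be strongly measurable with $\varrho h_*$ bounded. Let $\mathcal H$ be a nonempty set of strongly measurable functions $h$ with $0\le h\le h_*$.
\begin{enumerate}[\rm(i)]
\item If $h$ is strongly measurable and $\varrho h$ is bounded, then $Vh\in Y_k$. The functions $\varrho Vh$, $h\in\mathcal H$, are equicontinuous on $\overline{J_k}$ and vanish at $t_k$.
\item If $v(t)=\sup_{h\in\mathcal H}Vh(t)$ exists for every $t\in J_k$, then $v\in Y_k$.
\item If $(S)$ holds and $\mathcal H$ is a chain, then these suprema exist.
\item If $R$ maps order intervals to relatively compact sets, then $V\mathcal H$ is relatively compact in $Y_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X$ be the real $L^1$ space on $J_k\times(0,\infty)$ with measure $(s-t_k)^{\lambda-1}e^{\omega\sigma}ds\,d\sigma$. For $a\in X$ define
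\[
T_ah=\iint a(s,\sigma)Q(\sigma)h(s)\,d\sigma\,ds,\qquad\text{so that}\quad\|T_ah\|\le M\|a\|_X\sup\varrho\|h\| .
\]
By Fubini's theorem, $\varrho(t)Vh(t)=T_{a_t}h$ with $a_t(s,\sigma)=\varrho(t)\mathbf 1_{\{s<t\}}\kappa(t-s,\sigma)\ge0$. By \eqref{ML},
\[
\|a_t\|_X=\Gamma(\lambda)(t-t_k)^\mu E_{\mu,\mu+\lambda}\big((\omega-C)(t-t_k)^\mu\big).
\]
Put $a_{t_k}=0$. When $t'\to t\in J_k$, we have $a_{t'}\to a_t$ almost everywhere and the norms converge. By Scheff\'e's lemma, $t\mapsto a_t$ is continuous from $\overline{J_k}$ into $X$. This proves (i).

Write $\Sigma(a)=\sup_{h\in\mathcal H}T_ah$ whenever this exists. Positivity of $Q$ gives
\begin{equation}\label{ord}
T_ah\le T_{a'}h+T_{|a-a'|}h_*\qquad(h\in\mathcal H).
\end{equation}
If $\Sigma(a)$ and $\Sigma(a')$ exist, their difference therefore lies between $\pm T_{|a-a'|}h_*$. By \eqref{normal},
\begin{equation}\label{lip}
\|\Sigma(a)-\Sigma(a')\|\le c\|a-a'\|_X .
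\end{equation}
Since $\varrho(t)v(t)=\Sigma(a_t)$ and $\Sigma(0)=0$, this proves (ii).

For (iii), first let $a\ge0$ be smooth with compact support in $(t_k,t_{k+1})\times(0,\infty)$. Integration by parts in $\sigma$ gives
\begin{equation}\label{fac}
T_ah=RT_bh=RT_{b^+}h-RT_{b^-}h,\qquad b=\omega_0a+\partial_\sigma a .
\end{equation}
The sets $T_{b^\pm}\mathcal H$ are order bounded chains. By $(S)$, the suprema $p^\pm=\sup RT_{b^\pm}\mathcal H$ exist. Given $h,h'\in\mathcal H$, let $h''$ be the larger one. Then
\[
T_ah+RT_{b^-}h'\le T_ah''+RT_{b^-}h''=RT_{b^+}h''\le p^+ .
\]
Taking the supremum over $h'$ gives $T_ah\le p^+-p^-$. If $d$ is any upper bound of $T_a\mathcal H$, then $RT_{b^+}h\le d+p^-$ for all $h$, and so $p^+-p^-\le d$. Thus $\Sigma(a)=p^+-p^-$ exists.

A general $a\ge0$ in $X$ is the limit in $X$ of such smooth functions $a^n\ge0$. By \eqref{lip}, $\Sigma(a^n)$ converges to some $p$. Since $T_{a^n}h\le\Sigma(a^n)$ and $N$ is closed, $T_ah\le p$. If $d$ is an upper bound of $T_a\mathcal H$, then \eqref{ord} gives $\Sigma(a^n)\le d+T_{|a^n-a|}h_*$, whence $p\le d$. So $\Sigma(a)=p$ exists, and (iii) follows with $a=a_t$.

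In case (iv), \eqref{fac} shows that $T_a\mathcal H\subset R[-T_{|b|}h_*,T_{|b|}h_*]$ is relatively compact for smooth compactly supported $a$. By approximation, it is totally bounded for every $a\in X$. Now (i) and the Arzel\`a--Ascoli theorem apply.
\end{proof}

\section{Main Results}
Let $y_0\le z_0$ be coupled mild lower and upper $L$-quasi solutions of \eqref{P}. The maps $g:J\times E\times E\to E$ and $\phi_k:E\times E\to E$ are not assumed to be continuous. The following conditions are considered.

\medskip\noindent
$A(0)$. For $y,z\in[y_0,z_0]\subset PC_{1-\lambda}$, the function $t\mapsto g(t,y(t),z(t))$ is strongly measurable.

\medskip\noindent
$A(1)$. For $t\in(0,T]$ and elements $y\le y'$, $z'\le z$ of $[y_0(t),z_0(t)]$,
\[
g(t,y',z')-g(t,y,z)\ge-C(y'-y)-L(z-z').
\]

\noindent
$A(2)$. For elements $y\le y'$, $z'\le z$ of $[y_0(t_k),z_0(t_k)]$, one has $\phi_k(y,z)\le\phi_k(y',z')$.

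\medskip\noindent
$A(3)$. There is $L_1\ge0$ such that, for $t\in(0,T]$,
\begin{equation}\label{mnc}
\alpha(\{g(t,u_p,v_p)\})\le L_1\big(\alpha(\{u_p\})+\alpha(\{v_p\})\big)
\end{equation}
whenever one of the sequences $\{u_p\},\{v_p\}\subset[y_0(t),z_0(t)]$ increases and the other decreases.

\medskip
Condition $A(0)$ holds for every continuous $g$. Conditions $A(1)$--$A(3)$ are those of \cite{RS} in the form used in the proof there, namely with $L\ge0$ and with \eqref{mnc} for both orders of the arguments.

\begin{theorem}\label{T1}
Let $A(0)$, $A(1)$ and $A(2)$ hold. Assume that either $A$ has property $(S)$ or $A(3)$ holds. Then \eqref{P} has a coupled mild $L$-quasi solution $(\lo,\up)$ with $y_0\le\lo\le\up\le z_0$ such that
\[
\lo\le y\le\up,\qquad\lo\le z\le\up
\]
for every coupled mild $L$-quasi solution $(y,z)$ with $y,z\in[y_0,z_0]$. Moreover:
\begin{enumerate}[\rm(a)]
\item If $L=0$ and $g,\phi_k$ do not depend on their last argument, then $\lo$ and $\up$ are the least and the greatest mild solution in $[y_0,z_0]$.
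\item If $A(3)$ holds and $g(t,\cdot,\cdot)$, $\phi_k$ are continuous, then the iterates $y_p=\G(y_{p-1},z_{p-1})$ and $z_p=\G(z_{p-1},y_{p-1})$ converge to $\lo$ and $\up$ in $PC_{1-\lambda}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof has five steps.

\step{1} Reduction to an increasing operator.

As is usual for mixed monotone maps, give $E\times E$ the maximum norm and the normal cone $N\times(-N)$. The semigroup acts componentwise and is positive. Suprema in $E\times E$ are suprema in the first component and infima in the second, so property $(S)$ passes to the product. The notation of Section 2 is now used for $E\times E$. For $w=(y,z)$ put
\begin{gather*}
F(t,w)=(f(t,y,z),f(t,z,y)),\qquad\Phi_k(w)=(\phi_k(y,z),\phi_k(z,y)),\\
\mathbf Gw=(\G(y,z),\G(z,y)),\qquad w^-=(y_0,z_0),\qquad w^+=(z_0,y_0).
\end{gather*}
Then $[w^-,w^+]=[y_0,z_0]\times[y_0,z_0]$. By $A(1)$ and $A(2)$, the maps $F(t,\cdot)$ and $\Phi_k$ are increasing on the corresponding order intervals. In particular,
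\begin{equation}\label{hb}
0\le F(s,w(s))-F(s,w^-(s))\le h_*(s):=F(s,w^+(s))-F(s,w^-(s))
\end{equation}
for $w\in[w^-,w^+]$. Hence $\varrho F(\cdot,w)$ is bounded uniformly in $w$. On $J_k$,
\[
\mathbf Gw=U_kw+VF(\cdot,w),
\]
where
\[
U_kw(t)=S(t)(x_0,x_0)+\sum_{i=1}^kS(t-t_i)\Phi_i(w(t_i))+\int_0^{t_k}K(t-s)F(s,w(s))\,ds .
\]
The last integral is continuous on $[t_k,T]$, since its integrand has the integrable majorant $c(t_k-s)^{\mu-1}/\varrho(s)$. Thus $U_kw\in Y_k$. This function depends only on $w|_{(0,t_k]}$, and it increases with $w$. By Lemma \ref{key}(i) and Definition \ref{D}, $\mathbf G$ is an increasing map of $[w^-,w^+]$ into itself.

\step{2} The problem on one interval, under $(S)$.

Fix $k$, let $D$ be the order interval $[w^-,w^+]$ of $Y_k$, and let $Hv=u+VF(\cdot,v)$. Here $u\in Y_k$ is any function such that $w^-\le Hw^-$ and $Hw^+\le w^+$. Put
\begin{gather*}
\mathcal U=\{w\in D:Hw\le w\},\\
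\mathcal P=\{v\in D:v\le Hv\text{ and }v\le w\text{ for all }w\in\mathcal U\}.
\end{gather*}
The claim is that $H$ has a fixed point in $\mathcal P$.

Clearly $w^-\in\mathcal P$ and $H\mathcal P\subset\mathcal P$. Suppose that $\mathcal C\subset\mathcal P$ is a chain and that $v^*(t)=\sup_{v\in\mathcal C}Hv(t)$ exists for every $t\in J_k$. Then
\begin{equation}\label{star}
v^*\in\mathcal P\quad\text{and}\quad v\le v^*\ \text{ for all }v\in\mathcal C .
\end{equation}
Indeed, $v^*\in Y_k$ by \eqref{hb} and Lemma \ref{key}(ii). For $v\in\mathcal C$ and $w\in\mathcal U$ we have $v\le Hv\le v^*\le w$. As $w^+\in\mathcal U$, it follows that $v^*\in D$. Finally, $Hv\le Hv^*$ for all $v\in\mathcal C$, so $v^*\le Hv^*$.

Under $(S)$, Lemma \ref{key}(iii) shows that $v^*$ exists for every chain in $\mathcal P$. By Zorn's lemma, $\mathcal P$ has a maximal element $v_*$. Since $v_*\le Hv_*\in\mathcal P$, it is a fixed point.

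\step{3} The same claim under $A(3)$.

For a bounded sequence put $\delta(x_n)=\lim_{j\to\infty}\sup_{m,n\ge j}\|x_m-x_n\|$. Always $\alpha(\{x_n\})\le\delta(x_n)$. For a monotone sequence, also $\delta(x_n)\le\tilde N\alpha(\{x_n\})$. To see this, note that one member of any finite cover contains infinitely many terms, and all sufficiently late terms lie between two of those.

Let $\{v_n\}\subset D$ be increasing and satisfy
\begin{equation}\label{osc}
\delta(v_n(t))\le\tilde N\,\delta\big(VF(\cdot,v_n)(t)\big),\qquad t\in J_k .
\end{equation}
The function $\psi(t)=\delta(v_n(t))$ is measurable and at most $c/\varrho(t)$. The sequence $F(s,v_n(s))$ is increasing, so $A(3)$, applied to each component, gives $\delta(F(s,v_n(s)))\le c\psi(s)$. By \eqref{osc} and dominated convergence,
\[
\psi(t)\le c\int_{t_k}^t(t-s)^{\mu-1}\psi(s)\,ds .
\]
By Lemma \ref{LG}, $v_n(t)$ converges for every $t\in J_k$.

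Following the transfinite iteration idea of \cite{HL}, an increasing family $v_\beta\in\mathcal P$ is now defined for all countable ordinals $\beta$. Put $v_0=w^-$ and $v_{\beta+1}=Hv_\beta$. Let $\beta$ be a limit ordinal, and let $\beta_n$ increase strictly to $\beta$. For $m\ge n\ge2$,
\[
0\le v_{\beta_m}-v_{\beta_n}\le Hv_{\beta_m}-Hv_{\beta_{n-1}},
\]
so $\{v_{\beta_n}\}$ satisfies \eqref{osc}. Its pointwise limit equals $\sup_{\gamma<\beta}Hv_\gamma(t)$, whatever the choice of $\beta_n$. By \eqref{star}, it belongs to $\mathcal P$, and it is taken as $v_\beta$.

Suppose that no $v_\beta$ is a fixed point. As there are uncountably many $\beta$, there are a rational $t\in J_k$, a number $\varepsilon>0$ and ordinals $\beta_1<\beta_2<\cdots$ with $\|v_{\beta_n+1}(t)-v_{\beta_n}(t)\|\ge\varepsilon$. But both $v_{\beta_n}(t)$ and $v_{\beta_n+1}(t)$ converge to $v_\beta(t)$, where $\beta=\sup\beta_n$. This contradiction proves the claim.

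\step{4} Passing through the impulses.

Let $\mathcal W=\{w\in[w^-,w^+]:\mathbf Gw\le w\}$, which contains $w^+$. Suppose that $w_*$ has been defined on $(0,t_k]$, and that there it satisfies $\mathbf Gw_*=w_*$ and $w^-\le w_*\le w$ for all $w\in\mathcal W$. For $k=0$ nothing is assumed. Take $u=U_kw_*$. On $J_k$,
\[
Hw^-\ge\mathbf Gw^-\ge w^-,\qquad Hw\le\mathbf Gw\le w\quad(w\in\mathcal W).
\]
The fixed point from Step 2 or Step 3 therefore extends $w_*$ to $(0,t_{k+1}]$ with the same properties. Induction gives the least fixed point $w_*=(\lo,\up)$ of $\mathbf G$ in $[w^-,w^+]$.

If $(y,z)$ is a fixed point, so is $(z,y)$. Comparing both with $w_*$ gives $\lo\le y\le\up$ and $\lo\le z\le\up$. In particular $\lo\le\up$. In case (a), $\G(y,z)$ does not depend on $z$, so $\lo$ and $\up$ are mild solutions.

\step{5} Proof of (b).

The sequence $w_p=(y_p,z_p)=\mathbf G^pw^-$ increases, and $w_p\le w_*$. Suppose that it converges to $w_*$ on $(0,t_k]$. Continuity and dominated convergence give $U_kw_p\to U_kw_*$ in $Y_k$. Hence $\{w_p\}$ satisfies \eqref{osc} and converges pointwise on $J_k$. By Lemma \ref{key}(i), the convergence holds in $Y_k$. By dominated convergence, the limit is a fixed point of the operator $H$ of Step 4. It belongs to $\mathcal U$ and lies below $w_*|_{J_k}\in\mathcal P$, so the two coincide. Induction on $k$ completes the proof.
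\end{proof}

For $A=0$, property $(S)$ is chain completeness of $E$. The next theorem shows that it cannot be weakened. The map $\Psi$ in the proof is the one used by Markowsky \cite{Ma} for abstract ordered sets. From now on,
\[
m(t)=t^\mu/\Gamma(1+\mu).
\]
Note that for $A=0$, $x_0=0$, $\phi_k=0$ and $C=L=0$, one has $\G(y,z)=I_{0+}^\mu g(\cdot,y,z)$ and $I^\mu_{0+}1=m$.

\begin{theorem}\label{T2}
Let $A=0$, and fix $\mu,\nu,T$. The extremal pair $(\lo,\up)$ exists for all data satisfying $A(0)$, $A(1)$ and $A(2)$ if and only if $E$ is chain complete.
\end{theorem}
\begin{proof}
Sufficiency is contained in Theorem \ref{T1}. Suppose that an order bounded chain has no supremum. After passing to a cofinal well ordered subset and translating, it has the form $\mathcal C=\{c_\beta:\beta<\tau\}$, increasing in $\beta$, with $c_0=0$.

There is an upper bound $e$ of $\mathcal C$ such that no least upper bound exists within $[0,e]$. Otherwise, call this least upper bound $s_e$. For any two upper bounds $e,e'$ we would have $s_{e+e'}\le e$, hence $s_e\le s_{e+e'}\le e'$. Then $s_e$ would be the supremum of $\mathcal C$ in $E$.

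Put $\Psi(x)=x$ if $x$ is an upper bound of $\mathcal C$. Otherwise put $\Psi(x)=c_\beta$, where $\beta$ is the least index with $c_\beta\not\le x$. This map is increasing and preserves $[0,e]$. Take
\[
g(t,y,z)=\Psi(y/m(t))\quad(t>0),\qquad y_0=0,\quad z_0=me,
\]
with $x_0=0$, $\phi_k=0$ and $C=L=0$. Definition \ref{D}, $A(1)$ and $A(2)$ are satisfied.

To check $A(0)$, let $u:J_k\to E$ be continuous. The sets
\[
Z_\beta=\{t\in J_k:c_\gamma\le u(t)\text{ for all }\gamma<\beta\}
\]
are closed in $J_k$ and decrease with $\beta$. If $Z_\beta\ne Z_{\beta+1}$, some open interval with rational endpoints meets $Z_\beta$ and misses $Z_{\beta+1}$. Different indices require different intervals, so this happens for only countably many $\beta$. Since $\Psi(u)$ equals $c_\beta$ on $Z_\beta\setminus Z_{\beta+1}$ and equals $u$ on $Z_\tau$, it is strongly measurable.

Assume that $(\lo,\up)$ exists, so that $\lo=I_{0+}^\mu\Psi(\lo/m)$. If $\lo\ge mc_\gamma$ for all $\gamma<\beta$, then $\Psi(\lo/m)\ge c_\beta$, and hence $\lo\ge mc_\beta$. By transfinite induction, $\lo(T)/m(T)$ is an upper bound of $\mathcal C$. For every upper bound $b\le e$, the function $mb$ is a mild solution, so $\lo(T)/m(T)\le b$. This contradicts the choice of $e$.
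\end{proof}

It remains to decide when a genuine mild solution lies between $\lo$ and $\up$. Case (ii) of the next theorem follows by a standard use of Lemma \ref{LM}. It dispenses with the equicontinuity of the semigroup, the smallness condition and the compactness condition on the impulses in \cite[Theorem 3.2]{RS}.

\begin{theorem}\label{T3}
Let $A(0)$, $A(1)$ and $A(2)$ hold, and let each $g(t,\cdot,\cdot)$ be continuous. Assume one of the following:
\begin{enumerate}[\rm(i)]
\item $R$ maps order intervals to relatively compact sets;
\item inequality \eqref{mnc} holds for all sequences in $[y_0(t),z_0(t)]$.
\end{enumerate}
Then \eqref{P} has a mild solution in $[\lo,\up]$.
\end{theorem}
\begin{proof}
The pair $(\lo,\up)$ exists by Theorem \ref{T1} and Lemma \ref{LS}, so it suffices to find a mild solution in $[y_0,z_0]$. Suppose that one has been found on $(0,t_k]$. On $J_k$ the equation reads
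\[
x=H_0x:=u+Vf(\cdot,x,x)
\]
with a known $u\in Y_k$. Since $\G(y_0,z_0)\le\G(x,x)\le\G(z_0,y_0)$, the map $H_0$ preserves the closed convex bounded set $[y_0,z_0]\subset Y_k$. It is continuous by dominated convergence and Lemma \ref{key}(i). In case (i), Lemma \ref{key}(iv) and Schauder's theorem give a fixed point.

In case (ii), let $B$ be as in Lemma \ref{LM}. Then $\varrho B$ is equicontinuous by Lemma \ref{key}(i). By Lemma \ref{LH}, the function $\psi(t)=\alpha(B(t))\le\alpha(H_0B(t))$ satisfies the inequality of Lemma \ref{LG}. Thus $\psi\equiv0$, the set $B$ is relatively compact, and $H_0$ has a fixed point. Induction on $k$ finishes the proof.
\end{proof}

Compactness cannot be replaced here by any order completeness, or by regularity of the cone.

\begin{theorem}\label{T4}
The following are equivalent.
\begin{enumerate}[\rm(i)]
\item Every order interval of $E$ is compact.
\item Every problem \eqref{P} with continuous $g$ and $\phi_k$, which has coupled mild lower and upper $L$-quasi solutions and satisfies $A(1)$ and $A(2)$, has a mild solution.
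\end{enumerate}
More precisely, if {\rm(i)} fails, then for all $\mu,\nu,T$ there are $e\in N$ and a continuous map $g:J\times E\times E\to[-3e,3e]$, increasing in $y$ and decreasing in $z$, such that
\begin{equation}\label{no}
x(t)=\frac1{\Gamma(\mu)}\int_0^t(t-s)^{\mu-1}g(s,x(s),x(s))\,ds
\end{equation}
has no solution that is continuous on an interval $(0,\tau]$, $\tau>0$.
\end{theorem}
\begin{proof}
Theorem \ref{T3} shows that (i) implies (ii). For the converse it suffices to construct $g$. Indeed, take $A=0$, $x_0=0$, $\phi_k=0$ and $C=L=0$. Then $\mp3me$ are coupled lower and upper solutions, and mild solutions satisfy \eqref{no}.

The construction forces a solution to move along a polygonal ray in infinitely many successive time intervals. Shifting along such a ray is an idea from fixed point theory \cite{LiS}. The additional tasks here are to cancel the fractional memory exactly and to keep $g$ mixed monotone.

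\step{1} A biorthogonal system.

Choose $e$ such that $[0,e]$ is not compact, and an $\varepsilon$-separated sequence $\{x_n\}\subset[0,e]$. Let $W=\{x_n-x_{n'}:n\ne n'\}\subset[-e,e]$. By the Kadec--Pe\l czy\'nski theorem \cite[Theorem 1.5.6]{AK}, a bounded set that is bounded away from $0$ contains a basic sequence unless its weak closure is weakly compact and omits $0$. If $W$ is relatively weakly compact, then $\{x_n\}$ has a weakly convergent subsequence, and $0$ is in the weak closure of $W$. So $W$ contains a basic sequence in either case.

Index this sequence by triples of nonnegative integers as $r_{jin}$. Its coordinate functionals extend to a bounded family $\ell_{jin}\in E^*$. As $N$ is normal, the Grosberg--Krein theorem (see \cite[Chapter 2]{AT}) writes each of them as a difference of two positive functionals of uniformly bounded norm. Hence the operators
\[
B_{ji}:E\to\ell^\infty,\qquad B_{ji}x=(\ell_{jin}(x))_{n\ge0},
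\]
are differences of uniformly bounded positive operators.

\step{2} Cancelling the memory.

Let $\tau_j=8^{-j}T$ and $I_j=[\tau_j/2,\tau_j]$. Choose continuous functions $0\le b_j\le2^{-j}$ that vanish outside the interior of $I_j$, with $\beta_j=\int b_j>0$. Write $(1-r)^{1-\mu}=\sum_{i\ge0}q_ir^i$, where $|q_i|\le1$. Define
\begin{align*}
e_{jn}(s)&=\frac12\sum_{i\ge0}\Big(\frac s{2\tau_j}\Big)^ir_{jin}\in[-e,e],&&s\in I_j,\\
D_j(t)&=\frac{2\Gamma(\mu)t^{1-\mu}}{\beta_j}\sum_{i\ge0}q_i\Big(\frac{2\tau_j}t\Big)^iB_{ji},&&t\ge4\tau_j .
\end{align*}
Both series converge geometrically. By Step 1, $D_j(t)=D_j^+(t)-D_j^-(t)$, with positive operators $D_j^\pm(t)$ that are norm continuous in $t$. Let $\mathbf 1_n$ be the unit vectors of $\ell^\infty$. Biorthogonality gives
\begin{equation}\label{read}
D_j(t)e_{j'n}(s)=
\begin{cases}\beta_j^{-1}\Gamma(\mu)(t-s)^{1-\mu}\mathbf 1_n,&j'=j,\\0,&j'\ne j.\end{cases}
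\end{equation}
For $p\ge0$ put
\[
\gamma(p)=\sum_{n\ge0}(1-|p-n|)^+\mathbf 1_n,\qquad\gamma_j(s,p)=\sum_{n\ge0}(1-|p-n|)^+e_{jn}(s).
\]
Then $\gamma_j(s,p)\in[-e,e]$, and $\gamma_j(s,p')-\gamma_j(s,p)$ lies between $\pm2|p'-p|e$.

\step{3} Two mixed monotone maps.

For $\eta,\zeta\in\ell^\infty$ let $\vartheta=\limsup\eta_n-\limsup\zeta_n$. Put $P(\eta,\zeta)=\infty$ if $\vartheta\ge1/4$, and otherwise
\[
P(\eta,\zeta)=\frac{\vartheta^+}{1-4\vartheta}+\sup_{n\ge0}\,(n+2)\Big(4\eta_n-4\limsup_{i\to\infty}\zeta_i-1\Big)^+ .
\]
Near a point with $\vartheta<1/4$, only a fixed finite set of indices contributes to the supremum. The first term tends to $\infty$ as $\vartheta\uparrow1/4$. Hence $P$ is continuous with values in $[0,\infty]$. It increases in $\eta$ and decreases in $\zeta$. The values $P(\eta,\zeta)$ and $P(\zeta,\eta)$ are never both infinite. Taking for $n$ an integer nearest to $p$ gives
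\begin{equation}\label{shift}
p+1\le P(\gamma(p),\gamma(p))<\infty .
\end{equation}

For $s\in I_j$ and $p,q\in[0,\infty]$, not both infinite, let $d=\max\{-1,\min\{1,p-q\}\}$ and
\[
\Theta_j(s,p,q)=(1-|d|)\gamma_j(s,p)+3de,
\]
where the first term is $0$ if $|d|=1$. This map is continuous, has values in $[-3e,3e]$, and satisfies $\Theta_j(s,p,p)=\gamma_j(s,p)$. For fixed $p$ it increases with $d$, so it decreases in $q$. It increases in $p$, because it is constant on each of the ranges $p\le q-1$ and $p\ge q+1$, while for $q-1\le p\le p'\le q+1$,
\[
\Theta_j(s,p',q)-\Theta_j(s,p,q)\ge(-2-1+3)(p'-p)e=0 .
\]

\step{4} The nonlinearity.

For $t\in I_j$ we have $t\ge4\tau_{j+1}$. Put
\begin{gather*}
\eta=D^+_{j+1}(t)y-D^-_{j+1}(t)z,\qquad\zeta=D^+_{j+1}(t)z-D^-_{j+1}(t)y,\\
g(t,y,z)=b_j(t)\,\Theta_j\big(t,P(\eta,\zeta),P(\zeta,\eta)\big).
\end{gather*}
Put $g=0$ for all other $t$. By Step 3, $g$ increases in $y$, decreases in $z$, and has values in $[-3e,3e]$. It is continuous, also at $t=0$, because $\|g\|\le cb_j(t)$ on $I_j$.

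Suppose that $x$ solves \eqref{no} on $(0,\tau]$, and consider only those $j$ with $\tau_j\le\tau$. For $t\in I_j$,
\[
g(t,x(t),x(t))=b_j(t)\gamma_j(t,p(t)),
\]
where $p(t)=P(\eta(t),\eta(t))\in[0,\infty)$ and $\eta(t)=D_{j+1}(t)x(t)$. Apply $D_{j+1}(t)$ to \eqref{no} and use \eqref{read}. This gives
\[
\eta(t)=\frac1{\beta_{j+1}}\int_{I_{j+1}}b_{j+1}(s)\gamma(p(s))\,ds,\qquad t\in I_j .
\]
The right side does not depend on $t$. So $p$ has a constant value $p_j$ on each $I_j$. The same formula now gives $\eta(t)=\gamma(p_{j+1})$ on $I_j$. By \eqref{shift}, $p_j\ge p_{j+1}+1$ for all large $j$. This is impossible for a sequence in $[0,\infty)$.
\end{proof}

\section{Observation}
In $E=L^p(0,1)$, $1\le p<\infty$, the cone is regular and the order intervals are not all compact. For the continuous map $g$ of Theorem \ref{T4}, condition $A(3)$ holds with $L_1=0$. The iterates vanish at $t=0$, so condition $A(4)$ of \cite{RS} holds too. Thus the extremal solutions in \cite[Theorem 3.1]{RS} must be understood as coupled quasi solutions. Theorem \ref{T4} is a mixed monotone counterpart of Godunov's theorem \cite{Go} that Peano's theorem fails in every infinite dimensional Banach space.

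The assumption $\mu<1$ is essential in Theorem \ref{T1}. Let $E$ be the space of continuous $2\pi$-periodic functions and $Q(t)x=x(\cdot-t)$. The resolvent is compact, so $(S)$ holds. Take $x_0=0$, no impulses, and
\[
g(t,y,z)(w)=\operatorname{sgn}(y(w))\min\{1,|y(w)|^{1/2}\}+\sin(w-t).
\]
For every $\mu<1$, Theorem \ref{T1}(a) gives least and greatest mild solutions between $\mp2m$. For $\mu=1$, a mild solution $x$ would give a continuous function $v(t,w)=x(t)(w+t)$ with
\[
\partial_tv=\operatorname{sgn}(v)\min\{1,|v|^{1/2}\}+\sin w,\qquad v(0,w)=0 .
\]
For $t\le1$ this forces $v\ge t^2/4$ where $\sin w>0$, and $v\le-t^2/4$ where $\sin w<0$. That contradicts continuity at $w=0$.

The necessity of $(S)$ has been proved only for $A=0$, and in the class of nonlinearities allowed by $A(0)$. Whether $(S)$ is necessary for each individual unbounded operator $A$ is left open.

\section{Example}
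In the following problem, Theorem \ref{T1} applies although the monotone iteration misses the extremal pair.

\begin{example}
Let $E=BUC(\mathbb R^d)$, $A=-\Delta$, $x_0=0$ and $C=L=0$. The cone is not regular, $E$ is not chain complete, and the semigroup is not compact. Put
\[
\chi(r)=\min\{1,\sqrt{r^+}\},\qquad\Lambda y=\limsup_{|w|\to\infty}y(w).
\]
Fix $h\in C_0(\mathbb R^d)$ with $0<h\le1$. Consider \eqref{P} with
\[
g(t,y,z)=\chi(y)+\chi(\Lambda y)+\frac h{1+z^+},\qquad
\phi_k(y,z)=\begin{cases}1,&\sup y\ge1,\\0,&\sup y<1.\end{cases}
\]
Conditions $A(0)$--$A(2)$ hold. Since $0\le g\le3$ and $Q(t)1=1$, the functions
\[
y_0=0,\qquad z_0(t)=3m(t)+\sum_{0<t_i<t}\frac{(t-t_i)^{\lambda-1}}{\Gamma(\lambda)}
\]
are coupled mild lower and upper solutions. By Lemma \ref{LS}(iii) and Theorem \ref{T1}, the extremal pair $(\lo,\up)$ exists.

Let $0<t\le t_*=\min\{1,t_1\}$. By induction, $y_p(t)\in C_0(\mathbb R^d)$ for every $p$. On the other hand, $\lo$ has a lower bound that is uniform in space, as in the sublinear heat equation of Aguirre and Escobedo \cite{AE}. To prove it, let $B$ be a closed ball of radius one and $n(t)=\min_B\lo(t)$. This function is continuous, and it is positive because $h>0$. For $y\ge0$ and $\sigma\le1$, the heat kernel gives $Q(\sigma)y\ge c\min_By$ on $B$. Also $\int_0^1\kappa(t,\sigma)d\sigma\ge ct^{\mu-1}$. Therefore
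\[
n\ge cI^\mu_{0+}\chi(n),
\]
with $c$ independent of $B$. For $0<s_0<t_*$ put $\theta=\inf_{s_0<t\le t_*}n(t)/(t-s_0)^{2\mu}>0$. Then $\chi(n(t))\ge\chi(\theta)(t-s_0)^\mu$ for $t>s_0$. Hence $\theta\ge c_1\chi(\theta)$, with $c_1>0$ independent of $B$ and $s_0$. It follows that $\theta\ge c_2:=\min\{c_1,c_1^2\}$, and so
\[
\lo(t)\ge c_2t^{2\mu}\quad\text{on }\mathbb R^d .
\]
Since $y_p\le\lo$, $z_p\ge\up$ and $\Lambda y_p=0$, one obtains for every $p$
\[
\lo(t)-y_{p+1}(t)\ge\frac1{\Gamma(\mu)}\int_0^t(t-s)^{\mu-1}\chi(c_2s^{2\mu})\,ds>0\quad\text{on }\mathbb R^d .
\]
Thus the iterates do not converge to $\lo$ at any point of $(0,t_*]\times\mathbb R^d$. By Theorem \ref{T1}(b), applied on $[0,t_1]$, condition $A(3)$ fails for every $L_1$.
\end{example}

\end{document}
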